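# Estimating Racial Disparities Without the BISG Independence Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

When race is not recorded, racial disparities are usually estimated from Bayesian Improved Surname Geocoding (BISG) probabilities. These probabilities assume that surname and location are independent given race, which is known to be false. We show that the assumption can be removed. Under the surname exclusion restriction of McCartan et al., the two published Census tables identify the joint distribution of race, surname, location and outcome whenever one observable matrix has the largest possible rank. For strictly positive distributions this condition is also necessary. With $k$ racial groups, $K\ge2$ locations and $D$ surnames, disparities are identified for almost every population if $D>(k-1)K$ and the outcome has at least $k$ levels, and for almost none otherwise. We give a closed-form estimator that tolerates selection on race, location and outcome, and that remains consistent when most surname-by-location cells are empty. With $N$ records and identification strength $\lambda$, its mean squared error is at most of order $K^2/(\lambda N)+K^3D/(\lambda^2N^2)$. For two groups and a binary outcome, we prove that this is the minimax rate for small-area estimates. The sample size it requires is also necessary for the national disparity, up to an arbitrarily small power of $K$.

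***Keywords*** race imputation • BISG • data combination • many instruments • minimax estimation

## 1 Introduction

Audits of lending, taxation, health care and elections often rely on records that omit race. The standard remedy is Bayesian Improved Surname Geocoding (BISG), which assigns each person a probability of belonging to each racial group (Elliott et al., 2009; Imai and Khanna, 2016). Weighting or thresholding these probabilities gives biased estimates of disparities (Chen et al., 2019). McCartan et al. (2025) showed how to remove the bias when surname is independent of the outcome given race and location. Their method, BIRDiE, treats surname as an instrument for race.

Their identification theorem, however, takes as known the three-way distribution of race, surname and location. The Census publishes only a race-by-surname table and a race-by-location table. BISG fills the gap by assuming that each racial group has the same mix of surnames everywhere. Greengard and Gelman (2024) document that this assumption fails and that the resulting errors are systematic.

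Existing responses either modify the assumption or take the probabilities as given. Greengard and Gelman (2024) rake BISG to additional margins, which imposes a log-linear form on the missing table. Chasalow et al. (2026) assume independence for clusters of names. The bounds of Kallus et al. (2022) and Elzayn et al. (2025) start from probabilities of race given the proxies. To our knowledge, no earlier result identifies disparities while leaving the dependence between surname and location unrestricted, unless labeled data or names that reveal race with certainty are available.

We show that the exclusion restriction itself recovers the missing table. Within a location, surnames differ in their outcomes only because they differ in racial composition. The outcomes therefore reveal these compositions up to a few unknown constants per location. The compositions must add up to the national surname table, and each surname supplies new equations for the same constants.

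Section 2 shows that BISG error can reverse the sign of an estimated disparity. Section 3 gives the main results:

- A necessary and sufficient condition for identification, and the exact number of surnames and outcome levels it requires (Section 3.1).
- An estimator for sparse data, with a finite-sample guarantee that holds whether or not that condition is met (Section 3.2).
- Lower bounds showing that its error rate cannot be improved (Section 3.3).
- A bound on the disparity that is valid for any number of locations (Section 3.4).

Several ingredients are borrowed. Inverting a matrix of conditional probabilities is the basic step of identification with proxy variables (Kuroki and Pearl, 2014; Miao et al., 2018). Our identifying equation has the form of an ecological regression (Goodman, 1953) with surnames as units. It is also a two-sample instrumental variables equation (Angrist and Krueger, 1992) in which no source records the regressor, the instrument and the control together. Data combination problems with such gaps usually yield only bounds (Cross and Manski, 2002). Our estimator deletes own-observation terms as in Angrist et al. (1999), and the $\sqrt D$ scaling for fixed $K$ is familiar from work on many weak instruments (Chao and Swanson, 2005). Section 4 concludes.

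## 2 Bias from the BISG Assumption

### 2.1 Setup

Each member of the Census population has a surname $S$, a location $G$ and a race $R$, taking $D$, $K$ and $k$ values. Other covariates may be absorbed into $G$. Let $O=1$ if the person belongs to the study population, such as tax filers. In that case the person has an outcome $Y$ with $L$ levels; otherwise $Y$ takes a dummy value. We assume $D,K,k,L\ge2$.

Write $\mathbb P$ for the Census population and $\mathbb P^*=\mathbb P(\,\cdot\mid O=1)$ for the study population. We observe $N$ independent draws of $(S,G,Y)$ from $\mathbb P^*$. We say there is *no selection* if $O=1$ for everyone. Two assumptions are maintained throughout.

**Assumption ACC** (Census accuracy). *The tables $q_{sr}=\mathbb P(S=s,R=r)$ and $q_{gr}=\mathbb P(G=g,R=r)$ are known, and every $q_{gr}$ is positive.*

**Assumption CI-YS** (Exclusion of surname). $(O,Y)\perp\!\!\!\perp S\mid R,G$.

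With no selection, CI-YS is the assumption of McCartan et al. (2025). In general it allows entry into the study to depend on race, location and the outcome. Define the $k\times L$ matrices
$$\boldsymbol\Theta_g(r,y)=\mathbb P(O=1,Y=y\mid R=r,G=g)\,/\,\mathbb P(O=1).$$
With no selection, these are the local outcome distributions by race. Under CI-YS,
$$\mathbb P^*(s,g,r,y)=\mathbb P(s,g,r)\,\boldsymbol\Theta_g(r,y).\tag{1}$$
National disparities are differences across $r$ of
$$\mu(y\mid r)=\mathbb P^*(Y=y\mid R=r)=\frac{\sum_g q_{gr}\boldsymbol\Theta_g(r,y)}{\sum_{g,y'}q_{gr}\boldsymbol\Theta_g(r,y')}.\tag{2}$$
We write $q_s$ and $q_r$ for the Census frequencies of surnames and races.

BISG makes a third assumption, which we do not.

**Assumption CI-SG** (BISG independence). $S\perp\!\!\!\perp G\mid R$.

Together, CI-SG and CI-YS imply $Y\perp\!\!\!\perp S\mid R$. Conditioning the exclusion restriction on location therefore adds credibility only once CI-SG is dropped.

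### 2.2 Calibration Does Not Prevent the Bias

Let $R,Y\in\{0,1\}$, with no selection. Take four surnames and two locations, with all eight pairs equally likely. The table gives $\mathbb P(R=1\mid S,G)$.

| | $s=1$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|
| Location 1 | 7/8 | 1/8 | 1/2 | 1/2 |
| Location 2 | 1/2 | 1/2 | 5/8 | 3/8 |
| BISG, both locations | 11/16 | 5/16 | 9/16 | 7/16 |

The BISG probabilities are exactly calibrated: among people assigned probability $p$, a fraction $p$ have $R=1$. They also reproduce all three two-way margins, so raking leaves them unchanged.

Let the outcome rates for $R=1$ and $R=0$ be $(0.4,0.6)$ in location 1 and $(0.8,0.2)$ in location 2. The national disparity is $0.20$. Regressing $Y$ on the BISG probability within locations multiplies the two local gaps by $9/5$ and $1/5$. The post-stratified least-squares estimator of McCartan et al. (2025) therefore converges to $-0.12$, although the exclusion restriction holds.

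## 3 The Proposed Methodology

This section establishes identification without CI-SG and then turns to estimation. Proofs are in the appendix.

### 3.1 Identification from the Census Margins

Consider first binary $R$ and $Y$ with no selection. Let $\pi_g=\mathbb P(R=1\mid G=g)$ and let $\Delta_g=\boldsymbol\Theta_g(1,1)-\boldsymbol\Theta_g(0,1)$ be the local gap. Assumption CI-YS gives
$$\mathbb E[Y\mid s,g]-\mathbb E[Y\mid g]=\Delta_g\{\mathbb P(R=1\mid s,g)-\pi_g\}.$$
If no gap is zero, we may divide by $\Delta_g$ and average over locations:
$$\mathbb P(R=1\mid s)-\mathbb E[\pi_G\mid s]=\sum_g\mathbb P(g\mid s)\,\{\mathbb E[Y\mid s,g]-\mathbb E[Y\mid g]\}\,\frac1{\Delta_g}.$$
The unknown three-way table has disappeared, leaving $D$ linear equations in the $K$ reciprocal gaps. In the example above, the equation for $s=1$ reads $3/16=-0.0375/\Delta_1$ and returns the true gap $-0.2$.

For the general case, put $\nu_s=(q_s+1/D)/2$ and let $\mathbf e$ denote an indicator vector. Define $\mathbf z=(\mathbf e_S/\sqrt{\nu_S},\ \mathbf e_G)\in\mathbb R^{D+K}$ and
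$$\mathbf Q=K\,\mathbb E[\mathbf z\,\mathbf e_R^\top],\qquad 
\mathbf M=K\,\mathbb E^*[\mathbf z\,\mathbf e_{(G,Y)}^\top],\qquad 
\boldsymbol\Gamma=K\,\mathbb E[\mathbf z\,\mathbf e_{(G,R)}^\top].$$
Up to scaling, $\mathbf Q$ stacks the two Census tables, $\mathbf M$ tabulates the study population, and $\boldsymbol\Gamma$ is the missing table. The scaling matters only for estimation.

Let $\boldsymbol\Theta$ be block diagonal with blocks $\boldsymbol\Theta_g$, and let $\mathbf J$ stack $K$ copies of the $k\times k$ identity matrix. By (1),
$$\mathbf M=\boldsymbol\Gamma\boldsymbol\Theta,\qquad \mathbf Q=\boldsymbol\Gamma\mathbf J.\tag{3}$$
In particular, $\operatorname{rank}\mathbf M\le kK$. Below, a subscript $g$ selects the block for location $g$, and $+$ denotes the Moore–Penrose inverse.

**Theorem 3.1** (Identification without BISG).

*(a) Suppose that $\operatorname{rank}\mathbf M=kK$, and let $\mathbf C=\mathbf M^+\mathbf Q$, with $L\times k$ blocks $\mathbf C_g$. Then*
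$$\boldsymbol\Theta_g=\mathbf C_g^+,\qquad \boldsymbol\Gamma_g=\mathbf M_g\mathbf C_g .$$
*Hence $\mathbb P(S,G,R)$ and $\mathbb P^*(S,G,R,Y)$ are identified.*

*(b) Suppose that there is no selection and that every $\mathbb P(s,g,r,y)$ is positive. If $\operatorname{rank}\mathbf M<kK$, the joint distribution is not identified, even if the absence of selection is known.*

The procedure is to regress the Census tables on the study table and invert the coefficients location by location. The race probabilities $\mathbb P(R\mid S,G)$ are an output.

The rank condition involves only observable quantities. It holds when the rows of each $\boldsymbol\Theta_g$ are linearly independent and so are the columns of $\boldsymbol\Gamma$. The second requirement fails under CI-SG, which gives $\operatorname{rank}\boldsymbol\Gamma\le K+k-1$. Identification thus comes from the local variation in surnames that BISG assumes away. The next theorem shows that almost any such variation suffices.

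Without selection, a population is described by $(q_{gr})$, the distributions $\mathbb P(S\mid r,g)$, and the rows of the $\boldsymbol\Theta_g$. "Almost every" refers to Lebesgue measure on the corresponding simplices.

**Theorem 3.2** (Exact threshold). *Suppose there is no selection.*

*(a) If $L\ge k$ and $D>(k-1)K$, then $\operatorname{rank}\mathbf M=kK$ for almost every population. More precisely, fix any positive $(q_{gr})$ and any matrices $\boldsymbol\Theta_g$ of rank $k$. Then the rank condition holds for almost every choice of the distributions $\mathbb P(S\mid r,g)$.*

*(b) If $L<k$ or $D\le(k-1)K$, then for almost every population no rate $\mu(y\mid r)$ is identified, and neither is any disparity $\mu(y\mid r)-\mu(y\mid r')$ with $r\ne r'$.*

The 2020 Census file lists 156,620 surnames (Dasanaike and Imai, 2026). With six racial groups, this allows up to 31,323 locations. The tax application of McCartan et al. (2025), with 11 outcome levels and 1,961 areas, meets both counting conditions.

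The variables can also be redefined. An outcome with too few levels can be combined with other recorded variables, if they satisfy CI-YS jointly. Surnames can be pooled, so unlisted names may form one category. Finally, the proof of Theorem 3.1(a) is unchanged if $\mathbf e_G$ is deleted from $\mathbf z$. When the remaining rows have rank $kK$, the surname table alone suffices. In that case $G$ may include covariates that the Census does not tabulate and that are related to surname given race.

### 3.2 Estimation with Sparse Surname Data

Most surnames appear rarely or never in a given location. Substituting sample frequencies into Theorem 3.1 would therefore produce an errors-in-variables bias. We avoid it by using only pairs of distinct individuals. Let
$$\mathbf W_i=K\,\mathbf z_i\mathbf e_{(G_i,Y_i)}^\top,\qquad
\hat{\mathbf M}=\frac1N\sum_i\mathbf W_i,\qquad
\hat{\mathbf A}=\frac1{N^2}\sum_{i\ne j}\mathbf W_i^\top\mathbf W_j .$$
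The symmetric matrix $\hat{\mathbf A}$ estimates $\mathbf A=\mathbf M^\top\mathbf M$. Our analysis uses the following condition.

**Assumption BND** (Boundedness). *We have $L\ge k$, and for a known $B\ge1$ and all $s,g,r$: (i) $\mathbb P^*(s,g)\le B\nu_s/K$; (ii) $q_{gr}/q_r\le B/K$; (iii) all $k$ singular values of $\boldsymbol\Theta_g$ lie in $[1/B,B]$.*

The first two parts limit the concentration of a surname or a group in one location. The third says that the outcome distinguishes the groups in every location. From now on, set $\mathbf C=\boldsymbol\Theta^+\mathbf J$. Then $\mathbf M\mathbf C=\mathbf Q$, and this definition agrees with Theorem 3.1 under the rank condition.

Choose $\lambda\in(0,1]$ and a starting value $\mathbf C^0$. Form $\mathbf T$ from $\hat{\mathbf A}$ by inverting the eigenvalues of absolute value at least $\lambda/2$ and setting the rest to zero. The estimator is
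$$\hat{\mathbf C}=\mathbf C^0+\mathbf T(\hat{\mathbf M}^\top\mathbf Q-\hat{\mathbf A}\mathbf C^0),\qquad 
\hat{\boldsymbol\Theta}_g=\hat{\mathbf C}_g^+\ \text{with entries clipped to }[0,B].$$
Substituting into (2), with $0/0=0$, gives $\hat\mu(y\mid r)$. Define
$$\rho=\min\Big\{1,\ \frac{K^2}{\lambda N}+\frac{K^3D}{\lambda^2N^2}\Big\}.$$

**Theorem 3.3** (Error bound). *Suppose that BND holds and $D\ge K$. Let $\mathbf C^0$ be nonrandom, with blocks of operator norm at most $B$. Let $\boldsymbol\Pi_\lambda$ project onto the eigenvectors of $\mathbf A$ with eigenvalues below $\lambda$. Then*
$$\frac1K\sum_g\mathbb E\|\hat{\boldsymbol\Theta}_g-\boldsymbol\Theta_g\|_F^2\ \le\ c\Big\{\rho+\frac1K\|\boldsymbol\Pi_\lambda(\mathbf C^0-\mathbf C)\|_F^2\Big\},$$
*where $c$ depends only on $k$, $L$ and $B$. The same bound holds for $\mathbb E\{\hat\mu(y\mid r)-\mu(y\mid r)\}^2$.*

*In particular, if $\mathbf A$ has $kK$ eigenvalues that are at least $\lambda$ and $\mathbf C^0=\mathbf 0$, both errors are at most $c\rho$.*

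For fixed $\lambda$, consistency requires only that the number of records per location be large relative to $\sqrt{KD}$. This can be far fewer than one record per surname.

The first part of the theorem assumes no rank condition. It says that the error of the starting value is removed in every well-identified direction and is carried over in the others.

This makes a BISG-based estimate a natural starting value. Without selection, the least-squares estimator of McCartan et al. (2025) converges to $\mathbf B_g\boldsymbol\Theta_g$ for some $k\times k$ matrix $\mathbf B_g$. Suppose that $\mathbf B_g$ is invertible and that $\mathbf C^0_g=(\mathbf B_g\boldsymbol\Theta_g)^+=\boldsymbol\Theta_g^+\mathbf B_g^{-1}$ meets the norm bound. The second term of the bound then vanishes in two opposite situations. Under CI-SG, we have $\mathbf C^0=\mathbf C$. Under the eigenvalue condition, the columns of $\mathbf C^0-\mathbf C$ lie in the row space of $\mathbf M$. If the starting value is computed on a separate sample, the theorem applies conditionally on that sample.

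### 3.3 Optimality

The cost in $K$ is steep, so we ask whether another method could avoid it. None can, even in the simplest case.

Let $\mathcal P(\lambda)$ be the set of populations with $k=L=2$ and no selection that satisfy CI-YS, BND with $B=2$, and $\mathbf A\succeq\lambda\mathbf I$. Let $\delta$ be the national difference in outcome rates between the two groups. The infima below are over all functions of the sample and the Census tables.

**Theorem 3.4** (Minimax lower bounds). *There are absolute constants $c_0,C_0,\lambda_0>0$ such that the following hold for all even $K$, even $D\ge C_0K$, $\lambda\in(0,\lambda_0]$ and $N\ge1$.*

*(a)*
$$\inf_{\hat{\boldsymbol\Theta}}\ \sup_{\mathcal P(\lambda)}\ \frac1K\sum_g\mathbb E\|\hat{\boldsymbol\Theta}_g-\boldsymbol\Theta_g\|_F^2\ \ge\ c_0\,\rho .$$

*(b) For each $\varepsilon>0$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that*
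$$N\le c_0K^{3/2-\varepsilon}\sqrt D/\lambda\quad\Longrightarrow\quad \inf_{\hat\delta}\ \sup_{\mathcal P(\lambda)}\ \mathbb E(\hat\delta-\delta)^2\ge c_\varepsilon .$$

*Both statements remain true if $\mathbb P(S,G)$ is known.*

Theorems 3.3 and 3.4(a) determine the small-area minimax risk in all four of $N$, $K$, $D$ and $\lambda$, with no logarithmic gap.

One might hope that local errors cancel in the national average and allow a much smaller sample. Part (b) rules this out. A sample with $N\gg K^{3/2}\sqrt D/\lambda$ suffices to estimate $\delta$ consistently, and the exponent $3/2$ cannot be lowered.

### 3.4 A Bound When the Rank Condition Fails

With Census blocks, there are too many locations for identification. A useful conclusion survives if the local gaps share a sign. Let $R,Y\in\{0,1\}$ with no selection, and put $v_g=\pi_g(1-\pi_g)$.

**Proposition 3.5** (Lower bound on the disparity). *Suppose that every $\Delta_g\ge0$. Let $h$ be a function of surname with $b_g=\operatorname{Cov}(h(S),Y\mid G=g)>0$ for all $g$. Then*
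$$\delta\ \ge\ \underline\delta=\frac1{\operatorname{Var}(R)}\left[\operatorname{Cov}(Y,\pi_G)+\frac{\big(\mathbb E\sqrt{v_Gb_G}\big)^2}{\mathbb E\big[h(S)\{\mathbb P(R=1\mid S)-\pi_G\}\big]}\right].$$
*If CI-SG happens to hold, then $\delta-\underline\delta\le\operatorname{Var}_w(\sqrt{\Delta_G})$, where locations have weights $w_g\propto\mathbb P(G=g)\,v_g$.*

Every term in $\underline\delta$ is determined by the observed distribution and the two Census tables. Suppose that BISG is in fact correct and that the local gaps lie between 30 and 60 percentage points. An analyst who declines to assume CI-SG then obtains a lower bound within 1.3 points of the truth.

## 4 Discussion

The exclusion restriction for surnames was introduced to convert race probabilities into disparities. We have shown that it generically determines the race probabilities as well, and we have characterized the sample size this requires. These results are theoretical and have not been validated on labeled data.

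### 4.1 Recommendations for Practitioners

- **Match the coverage of the surname table.** The study data must cover every location that contributes to the table. National tax or health records can meet this requirement. One state's voter file paired with the national table cannot.
- **Inspect the eigenvalues of $\hat{\mathbf A}$.** They indicate which directions the data determine. Groups with nearly identical outcome distributions produce small eigenvalues, and a richer outcome can help.
- **Choose the geographic level with care.** Finer locations may make CI-YS more credible, but the required sample grows like $K^{3/2}$. Since identification draws on local differences between names, local violations of CI-YS matter.

### 4.2 Future Research

We treat the Census tables as exact and the records as independent. Privacy noise and clustering within families deserve separate analysis. In addition, when $K$ grows we locate the sample size at which the national disparity becomes estimable, but we do not determine its optimal rate beyond that point.

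## A Proofs

### A.1 Proof of Theorem 3.1

**(a)** By (3), rank $kK$ forces $\boldsymbol\Gamma$ to have full column rank and $\boldsymbol\Theta$ to have full row rank. Hence $\mathbf M^+=\boldsymbol\Theta^+\boldsymbol\Gamma^+$ and $\mathbf M^+\mathbf Q=\boldsymbol\Theta^+\mathbf J$. So $\mathbf C_g=\boldsymbol\Theta_g^+$, which gives $\mathbf C_g^+=\boldsymbol\Theta_g$ and $\mathbf M_g\mathbf C_g=\boldsymbol\Gamma_g$. The same argument applies to every population with the same $\mathbf M$ and $\mathbf Q$. Equation (1) completes the proof.

**(b)** Let $\mathbf P_g$ be the $D\times k$ matrix with entries $\mathbb P(s,g,r)$. The observable quantities are the matrices $\mathbf P_g\boldsymbol\Theta_g$, the vectors $\mathbf 1^\top\mathbf P_g$, and the sum $\sum_g\mathbf P_g$. For $u=(u_1,\dots,u_K)$ with $u_g\in\mathbb R^k$, the equation $\boldsymbol\Gamma u=0$ says that $\sum_g\mathbf P_gu_g=0$ and $\mathbf 1^\top\mathbf P_gu_g=0$ for all $g$. We use two perturbations.

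*Move I.* Given $u$ with $\boldsymbol\Gamma u=0$ and a nonzero $v\perp\mathbf 1$, make the replacement
$$(\mathbf P_g,\boldsymbol\Theta_g)\ \mapsto\ \big(\mathbf P_g(\mathbf I+\epsilon u_gv^\top),\ (\mathbf I+\epsilon u_gv^\top)^{-1}\boldsymbol\Theta_g\big).\tag{4}$$

*Move II.* Suppose that $v\ne0$ and $v^\top\boldsymbol\Theta_2=0$. Then $v\perp\mathbf 1$, because $\boldsymbol\Theta_2\mathbf 1=\mathbf 1$. Take $u_1$ with $\mathbf 1^\top\mathbf P_1u_1=0$, and put $u_g=0$ for $g\ge2$. Apply (4), and also subtract $\epsilon\mathbf P_1u_1v^\top$ from $\mathbf P_2$.

Both moves preserve all observable quantities and the row sums of each $\boldsymbol\Theta_g$. For small $\epsilon$ they preserve positivity, so they yield valid populations.

Now let $\operatorname{rank}\mathbf M<kK$. If every $\boldsymbol\Theta_g$ has rank $k$, then $\boldsymbol\Gamma u=0$ for some $u\ne0$, and Move I changes $\boldsymbol\Theta$.

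Otherwise, relabel the locations so that $v^\top\boldsymbol\Theta_2=0$ for some $v\neq0$. If $v^\top\boldsymbol\Theta_1\ne0$, Move II with $u_1\ne0$ changes $\boldsymbol\Theta_1$. If $v^\top\boldsymbol\Theta_1=0$, take a nonzero $x\in\mathbb R^D$ with $x\perp\mathbf 1$, add $\epsilon xv^\top$ to $\mathbf P_1$, and subtract it from $\mathbf P_2$. This changes the joint distribution and no observable quantity. ∎

### A.2 Proof of Theorem 3.2

Write $a_{gr}\in\mathbb R^D$ for the distribution $\mathbb P(S\mid r,g)$.

**(a)** When $L\ge k$, almost every $\boldsymbol\Theta_g$ has rank $k$. It remains to show that $\boldsymbol\Gamma$ has full column rank for almost every $(a_{gr})$. After the positive row weights are removed, its minors are polynomials in $(a_{gr})$, so one example suffices.

Give each pair $(g,r)$ with $r<k$ its own surname, and give all members of group $k$ one further surname. This uses $(k-1)K+1$ names. If $\boldsymbol\Gamma u=0$, the surname rows give $u_g(r)=0$ for $r<k$. The location rows then give $u_g(k)=0$.

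**(b)** Almost every population is strictly positive. Write the target as $\sum_r\ell_r\mu(y\mid r)$, where $\ell$ is a unit vector or a difference of two unit vectors. Under either move, its derivative at $\epsilon=0$ is
$$-\sum_g\alpha_g\,(v^\top\boldsymbol\Theta_g)_y,\qquad \alpha_g=\sum_r\ell_r\,q_{gr}u_g(r)/q_r .\tag{5}$$
It suffices to make (5) nonzero.

Suppose that $D\le(k-1)K$. Fix $r_1$ with $\ell_{r_1}\ne0$, and fix $r_0\ne r_1$. The $(k-1)K$ vectors $a_{gr}-a_{gr_0}$ with $r\ne r_0$ lie in a space of dimension $D-1$. For almost every $(a_{gr})$, any $D-1$ of them form a basis. The vector indexed by $(1,r_1)$ is then a combination of the others. So there are numbers $w_{gr}$, depending only on $(a_{gr})$, with
$$\sum_{g,r}w_{gr}a_{gr}=0,\qquad \sum_rw_{gr}=0\ \text{ for all }g,\qquad w_{1r_1}=1.$$
Use Move I with $u_g(r)=w_{gr}/q_{gr}$ and any fixed $v$. Then $\alpha_1=\sum_r\ell_rw_{1r}/q_r$ is a rational function with a pole at $q_{r_1}=0$, so it is nonzero for almost every $(q_{gr})$. Expression (5) is then a nonzero linear function of the $y$th columns of the $\boldsymbol\Theta_g$, and it is nonzero almost everywhere.

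Suppose instead that $L<k$. Then $v^\top\boldsymbol\Theta_2=0$ has a nonzero solution, and Move II applies. Since $\ell_r/q_r$ is not constant in $r$, some $u_1$ satisfies $\sum_rq_{1r}u_1(r)=0$ and $\alpha_1\ne0$. Given $\boldsymbol\Theta_2$, we have $(v^\top\boldsymbol\Theta_1)_y\ne0$ for almost every $\boldsymbol\Theta_1$.

In both cases Fubini's theorem finishes the proof, since there are finitely many targets. ∎

### A.3 Proof of Theorem 3.3

Here $\lesssim$ hides constants depending on $k$, $L$ and $B$. The losses are bounded, so we may assume $\rho<1$, which implies $N\ge K$.

Put $\tau=\lambda/2$ and $\mathbf E=\hat{\mathbf M}-\mathbf M$. Let $\mathbf U$ be the orthogonal projection onto the column space of $\mathbf M$, which has dimension at most $kK$. The matrix $\hat{\boldsymbol\Pi}=\mathbf I-\mathbf T\hat{\mathbf A}$ projects onto the eigenvectors of $\hat{\mathbf A}$ with eigenvalues in $(-\tau,\tau)$.

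We have $\hat{\mathbf A}=\hat{\mathbf M}^\top\hat{\mathbf M}-\boldsymbol\Omega$, where $\boldsymbol\Omega=N^{-2}\sum_i\mathbf W_i^\top\mathbf W_i$ is diagonal. Define
$$\mathbf V=\hat{\mathbf M}^\top(\mathbf I-\mathbf U)\hat{\mathbf M}-\boldsymbol\Omega,\qquad \mathbf F=\hat{\mathbf M}^\top\mathbf U\mathbf E+\mathbf V .$$
Since $\mathbf U\hat{\mathbf M}=\mathbf M+\mathbf U\mathbf E$,
$$\hat{\mathbf A}=\hat{\mathbf M}^\top\mathbf M+\mathbf F=\mathbf A+\mathbf E^\top\mathbf M+\mathbf F.\tag{6}$$

**Step 1: second moments.** For $h\in\mathbb R^{D+K}$ we have $(h^\top\mathbf z)^2\le2h_S^2/\nu_S+2h_G^2$. Assumption BND(i) implies $\mathbb P^*(g)\le B/K$ and $\mathbb P^*(s)\le B\nu_s$. Hence, for fixed $h$ and $u$,
$$\mathbb E(h^\top\mathbf W_1u)^2\le2BK\|h\|^2\|u\|^2,\qquad \mathbb E\|\mathbf W_1^\top h\|^2\le2BK^2\|h\|^2.\tag{7}$$
Sum the first bound over an orthonormal basis of the range of $\mathbf U$, and take $h=\mathbf Mu$ in the second. This gives
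$$\mathbb E\|\mathbf U\mathbf Eu\|^2\lesssim\frac{K^2}N\|u\|^2,\qquad \mathbb E\|\mathbf E^\top\mathbf Mu\|^2\lesssim\frac{K^2}N\|\mathbf Mu\|^2.\tag{8}$$

Next, write
$$\mathbf V=\frac1{N^2}\sum_{i\ne j}\mathbf W_i^\top(\mathbf I-\mathbf U)\mathbf W_j-\frac1{N^2}\sum_i\mathbf W_i^\top\mathbf U\mathbf W_i .$$
Each $(\mathbf I-\mathbf U)\mathbf W_i$ has mean zero, so terms of the first sum with different unordered pairs are uncorrelated. By (7), the first part applied to $u$ has second moment at most
$$\frac2{N^2}\,\mathbb E\|\mathbf W_1^\top(\mathbf I-\mathbf U)\mathbf W_2u\|^2\le\frac{4BK^2}{N^2}\,\mathbb E\|\mathbf W_2u\|^2\le\frac{8B^2K^3(D+K)}{N^2}\|u\|^2 .$$

The second part is diagonal. Its $(g,y)$ entry is $(K/N)^2\sum_i\phi_i$, where $\phi_i=\mathbf 1\{G_i=g,Y_i=y\}\|\mathbf U\mathbf z_i\|^2$. We have $\phi_i\le\|\mathbf z_i\|^2\le3D$, and (7) gives $\mathbb E\phi_i\le2Bk$. So each entry has second moment $\lesssim K^4/N^2+K^4D/N^3$. Using $K\le\min(D,N)$, we conclude that
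$$\mathbb E\|\mathbf Vu\|^2\lesssim\frac{K^3D}{N^2}\|u\|^2.\tag{9}$$

**Step 2: the noise after inversion.** Let $\mathcal E$ be the event that no location has more than $2BN/K$ records. Chebyshev's inequality and a union bound show that $\mathcal E$ fails with probability at most $K^2/N\le\rho$. On $\mathcal E$, we have $\|\boldsymbol\Omega\|\le6BKD/N$. Write $[\![X]\!]=(\mathbb E\|X\|_F^2\mathbf 1_{\mathcal E})^{1/2}$.

Let $\mathbf H$ be either $\mathbf T$ or $\hat{\boldsymbol\Pi}/\tau$. In both cases $\|\mathbf H\|\le1/\tau$ and $\mathbf H\hat{\mathbf A}\mathbf H\preceq\mathbf I/\tau$. Thus, on $\mathcal E$,
$$\|\mathbf H\hat{\mathbf M}^\top\|^2=\|\mathbf H(\hat{\mathbf A}+\boldsymbol\Omega)\mathbf H\|\le\frac1\tau+\frac{6BKD}{N\tau^2}.$$
Combining this with (8) and (9) gives, for every fixed $u$,
$$[\![\mathbf H\mathbf Fu]\!]\lesssim\sqrt\rho\,\|u\|.\tag{10}$$

**Step 3: truncation nearly preserves well-identified directions.** Fix $u$ with $\boldsymbol\Pi_\lambda u=0$, and define the nonrandom vectors $u_j=(\tau\mathbf A^+)^ju$. Then $\|u_j\|\le2^{-j}\|u\|$. For $j\ge1$ we have $\mathbf Au_j=\tau u_{j-1}$, so
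$$\|\mathbf Mu_j\|^2=\tau\,u_j^\top u_{j-1}\le2\tau\,4^{-j}\|u\|^2 .$$
By (6), $\tau u_{j-1}=\hat{\mathbf A}u_j-\mathbf E^\top\mathbf Mu_j-\mathbf Fu_j$. Also $\|\hat{\boldsymbol\Pi}\hat{\mathbf A}u_j\|\le\tau\|\hat{\boldsymbol\Pi}u_j\|$. Therefore
$$[\![\hat{\boldsymbol\Pi}u_{j-1}]\!]\le[\![\hat{\boldsymbol\Pi}u_j]\!]+\tau^{-1}[\![\mathbf E^\top\mathbf Mu_j]\!]+[\![\tau^{-1}\hat{\boldsymbol\Pi}\mathbf Fu_j]\!].$$
By (8) and (10), the last two terms are $\lesssim2^{-j}\sqrt\rho\,\|u\|$. Summing over $j$ and using $u_j\to0$ yields
$$[\![\hat{\boldsymbol\Pi}u]\!]\lesssim\sqrt\rho\,\|u\|.\tag{11}$$

**Step 4: conclusion.** By $\mathbf Q=\mathbf M\mathbf C$ and (6),
$$\hat{\mathbf C}-\mathbf C=\hat{\boldsymbol\Pi}(\mathbf C^0-\mathbf C)-\mathbf T\mathbf F\mathbf C .$$
Apply (11) to the columns of $(\mathbf I-\boldsymbol\Pi_\lambda)(\mathbf C^0-\mathbf C)$ and (10) to the columns of $\mathbf C$. Both $\|\mathbf C\|_F^2$ and $\|\mathbf C^0\|_F^2$ are at most $kKB^2$, so
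$$[\![\hat{\mathbf C}-\mathbf C]\!]^2\lesssim K\rho+\|\boldsymbol\Pi_\lambda(\mathbf C^0-\mathbf C)\|_F^2 .$$

The singular values of $\mathbf C_g$ lie in $[1/B,B]$. On the ball of radius $1/(2B)$ around $\mathbf C_g$, the map $\mathbf X\mapsto\mathbf X^+=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top$ is therefore Lipschitz, with a constant depending only on $B$. Clipping cannot increase the error, and it bounds the error outside the ball. Hence $\|\hat{\boldsymbol\Theta}_g-\boldsymbol\Theta_g\|_F\lesssim\|\hat{\mathbf C}_g-\mathbf C_g\|_F$ in all cases. The complement of $\mathcal E$ adds $\lesssim\rho$ to the average risk. This proves the first bound.

For $\hat\mu$, divide the numerator and denominator of (2) by $q_r$. By Jensen's inequality and BND(ii), the squared error of each is $\lesssim K^{-1}\sum_g\|\hat{\boldsymbol\Theta}_g-\boldsymbol\Theta_g\|_F^2$. The true denominator is at least $1/B$ by BND(iii), and $\hat\mu\in[0,1]$. So the same bound holds for the ratio.

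Finally, suppose that $\mathbf A$ has $kK$ eigenvalues that are at least $\lambda$. Then $\boldsymbol\Pi_\lambda$ projects onto $\ker\mathbf M$, and it annihilates $\mathbf C=\mathbf M^+\mathbf Q$. ∎

### A.4 Proof of Theorem 3.4

We construct populations with identical Census tables. We then apply Assouad's method (Tsybakov, 2009, Chapter 2) for part (a), and priors with matching moments (Lepski et al., 1999) for part (b). Hidden constants in this section are absolute.

**Construction.** Put $m=K/2$, $d=D/2$ and $a=\sqrt{128\lambda}$. Choose $\lambda_0$ so that $a\le1/10$. Code $R$ and $Y$ as $\pm1$. Index surnames by $(j,\sigma)$, with $j\le d$ and $\sigma=\pm1$. Let $(S,G)$ be uniform, and let
$$\mathbb E[R\mid S=(j,\sigma),G=g]=\sigma x_{jg},\qquad \mathbb E[Y\mid R,S,G=g]=\Delta_gR .$$
For $t_1,\dots,t_m\in[1,2]$ and signs $\xi_{jg}$, set
$$\begin{aligned}
g\le m:&\quad \Delta_g=1/t_g, & x_{jg}&=a\,t_g\,\xi_{jg},\\
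g>m:&\quad \Delta_g=1, & x_{jg}&=a\Big(1+\xi_{jg}-\frac1m\sum_{g'>m}\xi_{jg'}-\frac1m\sum_{h\le m}t_h\xi_{jh}\Big).
\end{aligned}$$
Call the last $m$ locations *reference locations*.

We have $|x_{jg}|\le5a\le1/2$. Moreover $q_{gr}=1/(2K)$ and $\sum_gx_{jg}=am$, so neither Census table depends on $(t,\xi)$. The singular values of $\boldsymbol\Theta_g$ are $1$ and $\Delta_g$. Thus CI-YS holds, as does BND with $B=2$. The national disparity is
$$\delta=\frac12+\frac1K\sum_{h\le m}\frac1{t_h}.$$

**The eigenvalue condition.** Draw the $\xi_{jg}$ independently and uniformly. Let $\boldsymbol\Xi$ be the $d\times(K+1)$ matrix with rows $(\xi_{j1},\dots,\xi_{jK},1)$. These rows are independent, isotropic and uniformly sub-Gaussian. For such a matrix, the least singular value is at least $\sqrt d-C\sqrt{K+1}-x$ with probability at least $1-2e^{-cx^2}$, for every $x\ge0$ (Vershynin, 2012, Theorem 5.39). For large $C_0$, it is therefore at least $\sqrt d/2$ with probability at least $15/16$.

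On that event the population lies in $\mathcal P(\lambda)$ for every $t$. To see this, write $u_g(r)=\alpha_g+r\beta_g$ and $\mathbf X=(x_{jg})$. Direct calculation gives
$$\|u\|^2=2\|\alpha\|^2+2\|\beta\|^2,\qquad \|\boldsymbol\Gamma u\|^2=\Big(\sum_g\alpha_g\Big)^2+\|\alpha\|^2+\frac1d\|\mathbf X\beta\|^2 .$$
Let $\bar\beta=m^{-1}\sum_{g>m}\beta_g$. Then $\mathbf X\beta=a\boldsymbol\Xi w$, where $w_g=t_g(\beta_g-\bar\beta)$ for $g\le m$, $w_g=\beta_g-\bar\beta$ for $m<g\le K$, and $w_{K+1}=m\bar\beta$. Also
$$\|\beta\|^2\le2\sum_g(\beta_g-\bar\beta)^2+4m\bar\beta^2\le4\|w\|^2 .$$
Hence $\|\boldsymbol\Gamma u\|^2\ge a^2\|u\|^2/32$. The singular values of $\boldsymbol\Theta$ are at least $1/2$, so $\mathbf A\succeq(a^2/128)\mathbf I=\lambda\mathbf I$.

**Poisson sampling.** Draw a Poisson number of records with mean $100N$, and apply any given estimator to the first $N$. Call the experiment *good* if there are at least $N$ records and the singular value bound holds. This has probability at least $7/8$. For any prior on $t$, the maximum risk over $\mathcal P(\lambda)$ is at least the expected loss restricted to the good event.

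Put $\omega=100N/(DK)$. For each $(j,g)$, count the records with $\sigma Y=+1$ and with $\sigma Y=-1$. These counts are sufficient. Given $(t,\xi)$, they are independent Poisson variables with means
$$\omega(1\pm a\xi_{jg})\ \text{ for }g\le m,\qquad \omega(1\pm x_{jg})\ \text{ for }g>m .$$
Define
$$\eta=\min(1,4\omega a^2),\qquad I=3\omega a^2/m,\qquad \iota=dI\eta\asymp\min\Big\{\frac{\lambda N}{K^2},\frac{\lambda^2N^2}{K^3D}\Big\}.$$
Thus $\rho\asymp\min(1,1/\iota)$.

Fix $h\le m$. Condition on all $t_{h'}$ with $h'\ne h$ and all $\xi_{jg}$ with $g\ne h$. Let $P_t$ be the law of the counts when $t_h=t\in[0,2]$, averaged over the signs $\xi_{jh}$. The value $t=0$ serves only as a dominating law.

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. This quantity is jointly convex and is subadditive over products. It satisfies $\mathrm{TV}\le H$, where TV is total variation distance. For Poisson laws with means $n$ and $n'$, it is at most $(\sqrt n-\sqrt{n'})^2$.

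**Lemma A.1.** *(i) For $t,t'\in[1,2]$, we have $H^2(P_t,P_{t'})\lesssim\iota\,(t-t')^2$.*

*(ii) Suppose that $\iota\le1/16$. If distributions $\varpi_0,\varpi_1$ on $[1,2]$ have equal moments of all orders below $p$, then*
$$\mathrm{TV}\Big(\int P_t\,d\varpi_0,\int P_t\,d\varpi_1\Big)\le(16\iota)^{p/4}.$$

*Proof.* The law $P_t$ is a product over $j$. Counts in locations $g\le m$ other than $h$ are independent of the rest and do not depend on $t$, so we drop them. In reference locations, $x_{jg}=x^0_{jg}-at\xi_{jh}/m$, where $x^0_{jg}$ is fixed and $|x^0_{jg}|\le1/2$. We use the identity
$$\mathbb E\prod_{\text{records}}\psi=\exp\int(\psi-1)\,dn\tag{12}$$
for a Poisson process with mean measure $n$.

(i) It suffices to bound the contribution of one $j$ by a multiple of $I\eta(t-t')^2$. If $4\omega a^2\ge1$, use convexity to condition on $\xi_{jh}$. The $2m$ reference means are at least $\omega/2$, and each changes by $\omega a|t-t'|/m$. So $H^2\le\omega a^2(t-t')^2/m$, as required.

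Now let $4\omega a^2<1$. Let $n$ be the mean measure obtained by replacing $\xi_{jh}$ with $0$. Relative to the Poisson law with this mean, the density of the counts is
$$f_t=\frac12\prod_{\text{records}}(1+\varphi_t)+\frac12\prod_{\text{records}}(1-\varphi_t).$$
For a record with $\sigma Y=\pm1$, we have $\varphi_t=\pm a$ in location $h$ and $\varphi_t=\mp at/\{m(1\pm x^0_{jg})\}$ in reference location $g$. Within each location, $\int\varphi_t\,dn=0$.

Let $\kappa=1+a^2$ in location $h$ and $\kappa=1+16a^2/m^2$ in reference locations. Then $\varphi_t^2\le\kappa-1\le1/2$. The arithmetic–geometric mean inequality gives
$$f_t\ge\prod(1-\varphi_t^2)^{1/2}\ge\prod\kappa^{-1}.$$
Hence $H^2\le\mathbb E_n[(f_t-f_{t'})^2\prod\kappa]$. Since $\kappa$ is constant within locations, (12) gives
$$\mathbb E_n\Big[f_tf_{t'}\prod\kappa\Big]=e^{\int(\kappa-1)dn}\cosh(\gamma_0+\gamma_1tt').$$
Here $\int(\kappa-1)dn\le34\omega a^2\le9$, $\gamma_0=2\omega a^2(1+a^2)\le\eta$, and $\gamma_1=(1+16a^2/m^2)I_j$, where
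$$I_j=\sum_{g>m}\frac{2\omega a^2}{m^2\{1-(x^0_{jg})^2\}}\le\frac{8\omega a^2}{3m}\le I .$$
In particular, $\gamma_1\le\min(2I,\eta)$. On $[1,2]^2$, the mixed derivative of $\cosh(\gamma_0+\gamma_1tt')$ in $t$ and $t'$ is therefore $\lesssim\gamma_1(\gamma_0+\gamma_1)\lesssim I\eta$. Integrating it over the square with corners $(t,t)$ and $(t',t')$ proves (i).

(ii) Let $\zeta_j$ be the conditional mean of $\xi_{jh}$ given the two counts at $(j,h)$. Let $p_\pm$ be the laws of these counts given $\xi_{jh}=\pm1$. Then $\mathbb E\zeta_j=0$ and
$$\mathbb E\zeta_j^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le H^2(p_+,p_-)\le2\omega\big(\sqrt{1+a}-\sqrt{1-a}\big)^2\le4\omega a^2 .$$
Since also $|\zeta_j|\le1$, we have $\mathbb E\zeta_j^2\le\eta$.

Let $\Lambda_v$ be the likelihood ratio of the reference counts for index $j$ when $t\xi_{jh}=v$, against $v=0$. By (12), $\mathbb E_{P_0}[\Lambda_v\Lambda_{v'}]=e^{I_jvv'}$. The $j$th factor of $dP_t/dP_0$ is
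$$\tfrac12(1+\zeta_j)\Lambda_t+\tfrac12(1-\zeta_j)\Lambda_{-t},$$
and under $P_0$ the variable $\zeta_j$ is independent of the reference counts. Consequently,
$$\mathbb E_{P_0}\Big[\frac{dP_t}{dP_0}\frac{dP_{t'}}{dP_0}\Big]=\Phi(tt'),\qquad \Phi(x)=\prod_j\big\{\cosh(I_jx)+\mathbb E\zeta_j^2\,\sinh(I_jx)\big\}.$$

The Taylor coefficients $\Phi_i$ of $\Phi$ are nonnegative. For $x\ge0$, the bounds $\cosh x\le e^{x^2/2}$ and $\tanh x\le x$ give $\Phi(x)\le\exp(\iota x+dI^2x^2/2)$. Moreover $dI^2\le\iota$. Indeed, if $\eta<1$ then $I\le\eta$, and if $\eta=1$ then $dI^2\le\iota^2$. So $\Phi(x_*)\le e$ at $x_*=\iota^{-1/2}\ge4$.

By the Cauchy–Schwarz inequality and the moment condition,
$$4\,\mathrm{TV}^2\le\sum_{i\ge p}\Phi_i\Big(\int t^i\,d(\varpi_0-\varpi_1)\Big)^2\le\sum_{i\ge p}\Phi_i4^i\le(4/x_*)^p\,\Phi(x_*)\le e\,(16\iota)^{p/2}.$$
This proves (ii). ∎

**Proof of (a).** Draw the $t_h$ independently and uniformly from $\{1,1+b\}$, where $b=c_1\min(1,\iota^{-1/2})$. Choose $c_1\le1$ so that Lemma A.1(i) gives $\mathrm{TV}(P_1,P_{1+b})\le1/2$. Any guess of $t_h$ is then wrong with probability at least $1/4$.

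The two possible values of $\boldsymbol\Theta_h(1,1)=(1+1/t_h)/2$ differ by at least $b/4$. So any estimator of this entry errs by at least $b/8$ with probability at least $1/4$. It does so on the good event with probability at least $1/8$. Averaging over locations, the maximum risk is at least $\frac12\cdot\frac18(b/8)^2\gtrsim\rho$.

**Proof of (b).** The hypothesis gives $\iota\lesssim c_0^2K^{-2\varepsilon}$. Take $c_0$ small enough that $16\iota\le K^{-2\varepsilon}$ and, by Lemma A.1(i), $\mathrm{TV}(P_1,P_2)\le1/2$.

Let $p=\lceil8/\varepsilon\rceil$. For $0\le i\le p$, place mass $2^{1-p}\binom pi$ at $1+i/p$, assigning even $i$ to $\varpi_0$ and odd $i$ to $\varpi_1$. Integration against $\varpi_0-\varpi_1$ is a multiple of a $p$th finite difference. It annihilates polynomials of degree below $p$. It does not annihilate $1/t$, whose $p$th derivative has constant sign. Let $\theta=|\int t^{-1}d(\varpi_0-\varpi_1)|>0$, which depends only on $\varepsilon$.

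Compare the priors $\varpi_0^{\otimes m}$ and $\varpi_1^{\otimes m}$ by changing one coordinate at a time. By Lemma A.1(ii) and convexity, the resulting laws of the data are within total variation distance $mK^{-\varepsilon p/2}\le1/16$. Every test between them therefore has average error probability at least $15/32$.

The two prior means of $\delta$ differ by $\theta/2$, and each prior variance is at most $1/K$. So for $K\ge K_0(\varepsilon)$, the value of $\delta$ is within $\theta/8$ of its prior mean with probability at least $15/16$. Consider the test that picks the prior mean nearer to $\hat\delta$. Its error bound shows that $|\hat\delta-\delta|\ge\theta/8$ with probability at least $1/4$ under the equal mixture of the priors. Restricting to the good event gives risk at least $\frac18(\theta/8)^2$.

For $K<K_0(\varepsilon)$, draw $t_1$ uniformly from $\{1,2\}$ and fix the other $t_h$. The two values of $\delta$ differ by $1/(2K)$. Since $\mathrm{TV}(P_1,P_2)\le1/2$, the argument of part (a) gives risk at least $\frac18(4K_0)^{-2}$. ∎

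### A.5 Proof of Proposition 3.5

The law of total covariance gives
$$\delta\operatorname{Var}(R)=\operatorname{Cov}(Y,R)=\operatorname{Cov}(Y,\pi_G)+\mathbb E[v_G\Delta_G].$$
Let $f_g=\operatorname{Cov}(h(S),R\mid G=g)$. Assumption CI-YS gives $b_g=\Delta_gf_g$, so $f_g>0$. Also
$$\mathbb Ef_G=\mathbb E[h(S)(R-\pi_G)]=\mathbb E\big[h(S)\{\mathbb P(R=1\mid S)-\pi_G\}\big].$$
The Cauchy–Schwarz inequality gives $(\mathbb E\sqrt{v_Gb_G})^2\le\mathbb E[v_G\Delta_G]\,\mathbb Ef_G$, which is the stated bound.

Under CI-SG, $f_g=v_g\{\mathbb E[h(S)\mid R=1]-\mathbb E[h(S)\mid R=0]\}$. Substituting,
$$\delta-\underline\delta=\frac{\mathbb E[v_G\Delta_G]-(\mathbb E[v_G\sqrt{\Delta_G}])^2/\mathbb Ev_G}{\operatorname{Var}(R)}=\frac{\mathbb Ev_G}{\operatorname{Var}(R)}\operatorname{Var}_w\big(\sqrt{\Delta_G}\big).$$
The result follows because $\mathbb Ev_G\le\operatorname{Var}(R)$. ∎
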